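\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\MM}{\mathbb M}
\newcommand{\E}{\mathrm E}
\newcommand{\law}{\operatorname{law}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Argmax}{\operatorname*{Arg\,max}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\herd}{\mathrm{herd}}
\newcommand{\spill}{\mathrm{spill}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eop}{\hfill$\blacksquare$}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Multi-type turn-by-turn games with far-sighted players:\\ martingale limits and their realization}
\author{Claude}
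\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a large population of finitely many types whose members arrive at random, observe the earlier choices, act once, and are paid according to the final distribution of actions. With myopic players, such turn-by-turn dynamics are described by a differential inclusion. We treat far-sighted players, who anticipate the reactions of their successors exactly. We assume that utilities are continuous and that a positive fraction of players is committed to each action.

We show that every limit law of the final distribution is the outcome of a \emph{martingale equilibrium}, in which the population best responds to a public forecast that may be revised during the game. Our main result is a converse for exact equilibria. Each such law is forced, up to any prescribed error and in \emph{every} equilibrium with sufficiently many players, in a modified game whose payoff differences are arbitrarily close to the given ones. The modification also adds a possibly large action-independent utility term, and lets a small part of one committed type choose among copies of its action. It uses no external signal.

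With two actions and affine utilities, a unique mean-field equilibrium is always the limit. With three actions, we exhibit an open set of games whose unique mean-field equilibrium is strict and attracts myopic play almost surely. In these games far-sighted play stays away from that equilibrium with probability tending to one, and its outcome remains random.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Mean-field equilibrium (MFE) is the standard prediction for a large anonymous population. When the players move simultaneously and have independent types, the law of large numbers supports it: the aggregate is nearly deterministic, so equilibrium choices remain nearly optimal once it is revealed \cite{kalai}. This argument is unavailable when each player sees what the earlier ones did.

Vyas, Das, Kavitha and Roy \cite{vdkr} study this situation. In their turn-by-turn dynamics, players of random types arrive one at a time and best respond to the current empirical distribution of actions. They approximate the process by a differential inclusion (DI), show that the point limits they identify are MFEs, and find cyclic limit sets. In several of their motivating examples, such as crowdfunding and vaccination, utilities are realized only at the end. As they point out, their players are then myopic, because they respond to the current distribution and are paid according to the final one.

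We ask what the same population does when its members are far-sighted. The game can then be solved by backward induction, but the solution is discontinuous in the state, and a single player can sometimes change the choices of all the successors. In particular, action-independent utility terms matter, although they affect neither the MFEs nor the myopic dynamics. Those depend only on the \emph{payoff differences} between actions. We determine exactly what approximate knowledge of the payoff differences implies about far-sighted play.

Assuming continuous utilities and a committed type for each action, we prove the following.

$\bullet$ Every limit law of the final aggregate is the outcome of a martingale equilibrium (Theorem~\ref{thm_limit}). This forward--backward system takes the place of the DI.

$\bullet$ Conversely, every martingale equilibrium outcome is approximately forced, in all exact equilibria with many players, in an \emph{elaboration} of the game (Theorem~\ref{thm_realize}). An elaboration changes payoff differences arbitrarily little, may add any action-independent term, and may introduce a small mass of players who choose among copies of one action. Hence an MFE is robust to elaborations if and only if it is the only martingale equilibrium outcome.

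$\bullet$ With two actions and affine utilities, a unique MFE is robust (Theorem~\ref{thm_two}). With three actions, there is an open set of games in which myopic players reach the unique MFE, while far-sighted players avoid it and the law of large numbers fails (Theorem~\ref{thm_three}). No elaboration is needed there.

$\bullet$ The set of martingale equilibrium outcomes is the limit of explicit polytopes (Theorem~\ref{thm_lp}).

The closest earlier results concern stochastic differential games. Lacker \cite{lacker16,lacker20} shows that limits of many-player equilibria are \emph{weak} MFEs, whose population flow is random. Martingale equilibria are the analogue for the present model. In \cite[Section~2.4]{lacker20} he asks whether every weak MFE is a limit of approximate closed-loop equilibria, and whether such a limit can fail to be a mixture of ordinary MFEs. Converses for \emph{approximate} equilibria are proved in \cite{leflem,djete}, with a common signal or common noise. For static games, \cite{kst} obtains correlated Wardrop equilibria as limits of approximate correlated equilibria. For exact equilibria of a fixed game, even an ordinary MFE may fail to be a limit \cite{nutz}. Our model is different, and we allow the game to be elaborated. In return, Theorem~\ref{thm_realize} covers all the random outcomes, applies to every exact equilibrium, and draws its randomness from the arrivals alone.

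Several ideas are borrowed. The form of Theorem~\ref{thm_realize} follows the structure theorem of Weinstein and Yildiz \cite{wy}. The word elaboration comes from Kajii and Morris \cite{km}, who show that a unique strict Nash equilibrium may fail to be robust to incomplete information. The principle that noise leaves few players pivotal is from \cite{flp,as}. The contagion step in Theorem~\ref{thm_three} is in the spirit of \cite{fp}, and sums modulo an integer are familiar from jointly controlled lotteries \cite{am}.

\section{A multi-type population game}

As in \cite{vdkr}, a game $G=\langle\Theta,\alpha,\{\A_\theta\},(u_\theta)\rangle$ has the following components.

\noindent$\bullet$ A finite set $\Theta$ of types, with proportions $\alpha_\theta>0$ that sum to one.

\noindent$\bullet$ A finite nonempty menu $\A_\theta$ for each type. We write $\A=\cup_\theta\A_\theta=\{1,\dots,k\}$. The simplex of probability vectors on $\A$ is $\D$, its vertices are $\ind_a$, and $\|\cdot\|$ is the $\ell^1$ norm.

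\noindent$\bullet$ A utility $u_\theta(a,\omega)$ for action $a\in\A_\theta$ when the aggregate is $\omega\in\D$. The payoff differences are
\[
h_\theta^{a,\tilde a}(\omega):=u_\theta(a,\omega)-u_\theta(\tilde a,\omega).
\]

A \emph{profile} is an element $e$ of $\EE:=\prod_\theta\A_\theta$. Its aggregate is $b(e):=\sum_\theta\alpha_\theta\ind_{e_\theta}$. The region $\mathcal Q_e\subset\D$ consists of the points at which $e_\theta$ is the unique best response of $\theta$, for every $\theta$. Let $\B(\omega)$ be the set of all sums $\sum_\theta\alpha_\theta\mu_\theta$ in which each $\mu_\theta$ is a probability vector supported on $\Argmax_{a\in\A_\theta} u_\theta(a,\omega)$.

\begin{definition}{\bf[Aggregate-MFE \cite{vdkr}]}
A point $\omega^*$ is an MFE if $\omega^*\in\B(\omega^*)$. It is strict if $\omega^*=b(e)\in\mathcal Q_e$ for some profile $e$.
\end{definition}

The strict MFEs are the classical attractors of \cite{vdkr}.

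\medskip
\noindent{\bf Assumptions:} The game $G$ satisfies the following throughout.
\begin{itemize}
\item[\bf A.1] Every $u_\theta(a,\cdot)$ is continuous on $\D$.
\item[\bf A.2] For every $a\in\A$ there is a \emph{committed} type $\theta_a$, with $\A_{\theta_a}=\{a\}$.
\end{itemize}
Committed players behave like the `prefer' types of \cite{vdkr}, and their proportions may be arbitrarily small.

We write $d$ for the L\'evy--Prokhorov metric on laws on $\D$. It metrizes weak convergence, and $P(\|X-X'\|>\delta)\le\delta$ implies $d(\law X,\law X')\le\delta$.

\section{Turn-by-turn dynamics among far-sighted players}

There are $T$ players, whose types $F(1),F(2),\dots$ are independent with law $\alpha$. Player $t$ knows its own type and the history $H(t-1)=(A(1),\dots,A(t-1))$ of earlier actions. It chooses $A(t)\in\A_{F(t)}$ and receives $u_{F(t)}(A(t),W(T))$, where
\[
W(t):=\frac1t\sum_{r\le t}\ind_{A(r)}.
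\]
The \emph{myopic} dynamics of \cite{vdkr} start from an arbitrary $W(0)$ and follow
\begin{equation}\label{eq_myopic}
A(t)=\min\Argmax_{a\in\A_{F(t)}}u_{F(t)}(a,W(t-1)).
\end{equation}

A strategy profile assigns a distribution on $\A_\theta$ to every type $\theta$ and every history of length less than $T$. For a history $z$, let $za$ denote $z$ followed by $a$. Let $P_z$ and $\E_z$ refer to the continuation of play from $z$.

\begin{definition}{\bf[Far-sighted equilibrium]}
A strategy profile is an equilibrium if, after every history $z$ of length less than $T$, every type $\theta$ uses only maximizers of
\[
a\mapsto\E_{za}\big[u_\theta(a,W(T))\big],\qquad a\in\A_\theta .
\]
\end{definition}

This is subgame perfection. Beliefs about earlier types are not needed, because those types affect neither payoffs nor later arrivals. Equilibria exist by backward induction, and the tie-breaking rule in \eqref{eq_myopic} singles out one of them. Our results hold for all equilibria.

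\subsection{A game with two venues}\label{sec_venue}

Action $1$ is to visit a main venue, action $2$ is to visit a side venue, and action $3$ is to stay home, which pays $0$. Herding customers want the main venue if it ends up popular. Spillover customers want the side venue if the main one is busy. Regulars want the main venue unless the side venue becomes too popular. The game $G_0$ is as follows.
\begin{center}
\begin{tabular}{lccl}
\hline
type & proportion & menu & utility of going out\\ \hline
$\herd$ & $0.2$ & $\{1,3\}$ & $u(1,\omega)=\omega^1-0.41$\\
$\spill$ & $0.3$ & $\{2,3\}$ & $u(2,\omega)=\omega^1-0.405$\\
$\reg$ & $0.2$ & $\{1,3\}$ & $u(1,\omega)=1/3-\omega^2$\\
$\theta_1,\theta_2,\theta_3$ & $0.2,\ 0.05,\ 0.05$ & $\{1\},\{2\},\{3\}$ & $0$\\ \hline
\end{tabular}
\end{center}
We analyze it in subsection~\ref{sec_three}.

\section{Characterization of the limits via martingale equilibria}

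\begin{definition}{\bf[Martingale equilibrium]}
A martingale equilibrium of $G$ consists of a probability space with a complete right-continuous filtration $(\F_s)_{s\in[0,1]}$, and progressively measurable probability vectors $\mu_\theta(s)$ on $\A_\theta$, with the following property. If
\[
W:=\sum_\theta\alpha_\theta\int_0^1\mu_\theta(s)\,ds,
\]
then for every $\theta$, almost everywhere with respect to $ds\otimes dP$,
\begin{equation}\label{eq_me}
\supp\mu_\theta(s)\subset\Argmax_{a\in\A_\theta}\E[u_\theta(a,W)\mid\F_s].
\end{equation}
We call $W$ the outcome, and write $\MM$ for the set of all outcome laws.
\end{definition}

The point mass at $\omega$ belongs to $\MM$ exactly when $\omega$ is an MFE. For one direction, take constant $\mu_\theta$. For the other, use the vectors $\E\int_0^1\mu_\theta(s)\,ds$.

For affine utilities, the cumulative aggregate $X(s)=\sum_\theta\alpha_\theta\int_0^s\mu_\theta$ satisfies
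\[
\dot X(s)\in\B(M(s)),\qquad M(s)=\E[X(1)\mid\F_s].
\]
The myopic counterpart is $\dot X(s)\in\B(X(s)/s)$, which is the best-response DI for $X(s)/s$ in logarithmic time. Foresight thus replaces the running average by a martingale.

We next specify which games count as close to $G$.

\begin{definition}{\bf[Elaboration]}\label{def_elab}
Let $\eta\ge0$. An $\eta$-elaboration $\hat G$ of $G$ is a game with continuous utilities $\hat u$ that is obtained as follows.
\begin{itemize}
\item[(a)] Finitely many new actions, called copies of action $1$, may be added. The map $\pi$ sends an aggregate $\hat\omega$ of $\hat G$ to $\D$ by counting all the copies as action $1$.
\item[(b)] Finitely many new types may be added, with menus consisting of copies. Their total proportion is at most $\min\{\eta,\alpha_{\theta_1}/2\}$ and is taken from $\theta_1$. The other proportions and all the old menus are unchanged.
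\item[(c)] For old types, $|\hat h_\theta^{a,\tilde a}(\hat\omega)-h_\theta^{a,\tilde a}(\pi\hat\omega)|\le\eta$. For new types, $|\hat h_\theta^{a,\tilde a}(\hat\omega)|\le\eta$.
\end{itemize}
In $\hat G$ we write $\hat W(T)$ for the final aggregate, and put $W(T):=\pi\hat W(T)$.
\end{definition}

After the copies are merged, $\hat G$ has the population of $G$ and nearly its payoff differences. Action-independent terms are unrestricted. The game $G$ is a $0$-elaboration of itself. The proofs of the next two results are in \ref{app_limit} and \ref{app_realize}.

\begin{thm}{\bf[Martingale limits]}\label{thm_limit}
The set $\MM$ is nonempty and compact. For every $\delta>0$ there is an $\eta>0$ with the following property. In each $\eta$-elaboration of $G$, for all sufficiently large $T$, every equilibrium satisfies $d(\law W(T),\MM)<\delta$. In particular, along any sequence of equilibria of $G$ with $T\to\infty$, every limit point of $\law W(T)$ lies in $\MM$.
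\end{thm}

\begin{thm}{\bf[Realization in every equilibrium]}\label{thm_realize}
For every $\nu\in\MM$ and every $\eta>0$ there is an $\eta$-elaboration of $G$, not depending on $T$, in which, for all sufficiently large $T$, every equilibrium satisfies
\[
d(\law W(T),\nu)\le\eta .
\]
\end{thm}

Call an MFE $\omega^*$ \emph{robust} if the $\delta$--$\eta$ statement of Theorem~\ref{thm_limit} holds with $\MM$ replaced by the point mass at $\omega^*$. The two theorems immediately give the following.

\begin{cor}\label{cor}
(i) A law $\nu$ belongs to $\MM$ if and only if the conclusion of Theorem~\ref{thm_realize} holds for it, for every $\eta>0$.
(ii) An MFE $\omega^*$ is robust if and only if $\MM$ consists of the point mass at $\omega^*$ alone.
\end{cor}

\noindent{\bf Remarks:}
\begin{itemize}
\item[(i)] Theorem~\ref{thm_realize} requires no stability, strictness or regularity of the martingale equilibrium. Hence no refinement of $\MM$ to a smaller closed set remains valid across elaborations.
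\item[(ii)] The proof has three steps. We first replace the martingale equilibrium by a finite plan driven by fair dice. We then design new types that, in every equilibrium, cast these dice at prescribed times and record the results. Finally, a common penalty $K$ is charged if the final aggregate misses the plan. Almost no player is pivotal for this penalty. It works because each player can multiply the expected loss by at most $1+O(1/K)$, while the loss under the plan is exponentially small in $T$.
\item[(iii)] The elaboration is finely tuned, its utilities are nonlinear, and $K$ is large. Theorem~\ref{thm_three} shows that random limits also occur without any of these features.
\end{itemize}

\section{Connection with mean-field equilibria}

The proofs for this section are in \ref{app_small}.

\subsection{Games with two actions}

\begin{thm}{\bf[Uniqueness suffices]}\label{thm_two}
Suppose that $k=2$, that the utilities are affine in $\omega$, and that $G$ has a unique MFE $\omega^*$. Then $\omega^*$ is robust. In particular, $W(T)\to\omega^*$ in probability along every sequence of equilibria of $G$.
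\end{thm}

\subsection{Games with three actions}\label{sec_three}

Let $\mathcal N$ be the set of games with the types and menus of $G_0$ whose proportions and continuous utilities differ from those of $G_0$ by less than $10^{-4}$, uniformly. It contains an open set of affine games.

\begin{thm}{\bf[Myopic players reach the MFE, far-sighted players avoid it]}\label{thm_three}
Every $G\in\mathcal N$ has the following properties.
\begin{itemize}
\item[(i)] It has a unique MFE $\omega^*$, and this MFE is strict.
\item[(ii)] Under the myopic dynamics \eqref{eq_myopic}, $W(t)\to\omega^*$ almost surely.
\item[(iii)] Along every sequence of far-sighted equilibria, $P(\|W(T)-\omega^*\|\ge0.01)\to1$.
\item[(iv)] Along every such sequence, no limit point of $\law W(T)$ is a point mass.
\end{itemize}
\end{thm}

A boom at the main venue is not an MFE. It would fill the side venue and so drive the regulars away. If three quarters of the players have followed $\omega^*$, however, it is too late for the side venue to fill. A boom is then safe, and backward induction makes it certain. Thus the MFE cannot be played to the end, and by Theorem~\ref{thm_limit} no other deterministic limit is available. By Theorem~\ref{thm_two}, three is the least number of actions for such an affine example.

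\section{Methodology for deriving the possible outcomes}

\subsection{A test for strict equilibria}

Let $\omega^*=b(e^*)$ be a strict MFE. Suppose that, for some profile $e$ and some $\tau\in(0,1]$,
\begin{equation}\label{eq_test}
\omega':=(1-\tau)\omega^*+\tau b(e)\in\mathcal Q_e,\qquad\omega'\ne\omega^* .
\end{equation}
Let the population play $e^*$ until time $1-\tau$. Let it then switch to $e$ with probability $p$, and otherwise continue with $e^*$. For small $p$, strictness makes this a martingale equilibrium. By Corollary~\ref{cor}, \emph{a strict MFE satisfying \eqref{eq_test} is not robust}.

The test uses only the regions and vectors computed in the numerical procedure of \cite{vdkr}. It describes an invasion by equilibrium entrants, in the spirit of \cite{swinkels}. In $G_0$ it holds with $\omega^*=(0.4,0.05,0.55)$, $b(e)=(0.6,0.35,0.05)$ and $\tau=1/4$.

\subsection{Approximation by linear programs}

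Let $\varepsilon_N$ be the largest change of any $h_\theta^{a,\tilde a}$ between points at distance at most $2|\EE|/N$. For $\mathbf e=(e_1,\dots,e_N)\in\EE^N$, put $\bar b(\mathbf e)=\frac1N\sum_jb(e_j)$. Consider the probability vectors $p$ on $\EE^N$ such that
\begin{equation}\label{eq_lp}
\sum_{\mathbf e\text{ extending }(e_1,\dots,e_j)}p(\mathbf e)\Big[h_\theta^{e_{j,\theta},a}(\bar b(\mathbf e))+\varepsilon_N\Big]\ge0
\end{equation}
for every $1\le j\le N$, every prefix $(e_1,\dots,e_j)$, every $\theta$ and every $a\in\A_\theta$. Let $\MM_N$ be the polytope of the resulting laws of $\bar b(\mathbf e)$.

\begin{thm}{\bf[Polytope approximation]}\label{thm_lp}
Every law in $\MM$ is within $2|\EE|/N$ of $\MM_N$, and $\MM_N\to\MM$ in the Hausdorff metric.
\end{thm}

The proof is in \ref{app_lp}. Thus the best and worst expected values over $\MM$ of any continuous performance measure are limits of values of linear programs.

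\section{Conclusions}

For far-sighted players, under A.1 and A.2, martingale equilibria play the role that the DI plays for myopic ones. They contain all the limits, and each of their outcome laws can be approximately forced in an elaboration. The MFEs are only the deterministic members of this family, and far-sighted play can avoid all of them on an open set of games.

We have not determined which martingale equilibrium a given fully specified game selects. Even for $G_0$, we do not know whether $\law W(T)$ converges along the whole sequence.

\begin{thebibliography}{99}
\bibitem{vdkr} R. Vyas, K. Das, V. Kavitha, S. Roy, Multi-type random game dynamics: limits at discontinuities and cyclic limits, arXiv:2602.13032 (2026).
\bibitem{kalai} E. Kalai, Large robust games, Econometrica 72 (2004).
\bibitem{lacker16} D. Lacker, A general characterization of the mean field limit for stochastic differential games, Probab. Theory Related Fields 165 (2016).
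\bibitem{lacker20} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, Ann. Appl. Probab. 30 (2020). Section numbers refer to arXiv:1808.02745.
\bibitem{leflem} D. Lacker, L. Le Flem, Closed-loop convergence for mean field games with common noise, Ann. Appl. Probab. 33 (2023).
\bibitem{djete} M. F. Djete, Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls, ESAIM Control Optim. Calc. Var. 29 (2023).
\bibitem{kst} F. Koessler, M. Scarsini, T. Tomala, Convergence and correlation in large games, arXiv:2107.06312.
\bibitem{nutz} M. Nutz, J. San Martin, X. Tan, Convergence to the mean field game limit: a case study, Ann. Appl. Probab. 30 (2020).
\bibitem{wy} J. Weinstein, M. Yildiz, A structure theorem for rationalizability with application to robust predictions of refinements, Econometrica 75 (2007).
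\bibitem{km} A. Kajii, S. Morris, The robustness of equilibria to incomplete information, Econometrica 65 (1997).
\bibitem{flp} D. Fudenberg, D. Levine, W. Pesendorfer, When are nonanonymous players negligible?, J. Econom. Theory 79 (1998).
\bibitem{as} N. Al-Najjar, R. Smorodinsky, Pivotal players and the characterization of influence, J. Econom. Theory 92 (2000).
\bibitem{fp} D. Frankel, A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, Quart. J. Econom. 115 (2000).
\bibitem{am} R. Aumann, M. Maschler, Repeated Games with Incomplete Information, MIT Press, 1995.
\bibitem{swinkels} J. Swinkels, Evolutionary stability with equilibrium entrants, J. Econom. Theory 57 (1992).
\end{thebibliography}

\appendix

\section{Proof of the limit theorem}\label{app_limit}

Let $\Y$ be the set of paths $Y=(Y_\theta^a(s))$, indexed by $\theta\in\Theta$, $a\in\A_\theta$ and $s\in[0,1]$, whose coordinates are nonnegative, nondecreasing, and sum to $s$. These paths are $1$-Lipschitz, so $\Y$ is compact in the uniform norm. Put $w(Y):=\sum_{\theta,a}Y_\theta^a(1)\ind_a$.

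Call a law on $\Y$ \emph{$\eta$-obedient} if $\sum_aY_\theta^a(s)=\alpha_\theta s$ almost surely for all $\theta$ and $s$, and
\begin{equation}\label{eq_obed}
\E\Big[\varphi(Y)\big(Y_\theta^a(s')-Y_\theta^a(s)\big)\,h_\theta^{a,\tilde a}(w(Y))\Big]\ge-\eta
\end{equation}
for all $\theta,a,\tilde a$, all $s<s'$, and all continuous $\varphi:\Y\to[0,1]$ that depend only on the path up to time $s$. These conditions are closed under weak convergence.

In an elaboration, let $Y_\theta^{T,a}(t/T)$ be $1/T$ times the number of type-$\theta$ players who chose $a$ in the first $t$ turns, and interpolate linearly. Players of new types are counted as type $\theta_1$ choosing action $1$. Then $Y^T\in\Y$ and $w(Y^T)=W(T)$.

\begin{lem}\label{lem_obed}
Along any sequence of equilibria of a fixed $\eta$-elaboration, with $T\to\infty$, every limit point of $\law Y^T$ is $\eta$-obedient.
\end{lem}

\noindent{\bf Proof.} The condition on proportions follows from the law of large numbers. Fix an old type $\theta$ and distinct $a,\tilde a\in\A_\theta$. Put
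\[
Z(z):=\E_z[\hat u_\theta(\tilde a,\hat W(T))],\qquad
\Delta_t:=|Z(H(t-1)a)-Z(H(t-1)\tilde a)|.
\]
The process $Z_t:=Z(H(t))$ is a martingale bounded by $\|\hat u\|_\infty$. By A.2, after every history each of $a$ and $\tilde a$ has probability at least $\epsilon:=\frac12\min_{c\in\A}\alpha_{\theta_c}$. Therefore
\[
\E[(Z_t-Z_{t-1})^2\mid H(t-1)]\ge\epsilon\Delta_t^2/2 .
\]
Summing over $t$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq_infl}
\frac1T\sum_{t\le T}\E\Delta_t\le\|\hat u\|_\infty\sqrt{2/(\epsilon T)} .
\end{equation}

If type $\theta$ uses $a$ after $z$, then $\E_{za}[\hat u_\theta(a,\hat W(T))]\ge Z(z\tilde a)$. Hence
\[
\E_{za}[\hat h_\theta^{a,\tilde a}(\hat W(T))]\ge Z(z\tilde a)-Z(za).
\]
For $t>\lceil sT\rceil$, the variable $\varphi(Y^T)$ is determined by the first $t-1$ types and actions. Given the first $t$ types and actions, the continuation depends only on $H(t)$. It follows that
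\[
\E\big[\varphi(Y^T)\ind_{\{F(t)=\theta,\,A(t)=a\}}\hat h_\theta^{a,\tilde a}(\hat W(T))\big]\ge-\E\Delta_t .
\]
Sum over $\lceil sT\rceil<t\le s'T$, divide by $T$, and apply \eqref{eq_infl} and Definition~\ref{def_elab}(c). This gives \eqref{eq_obed} for $Y^T$ up to an error $O(T^{-1/2})$. The integrand in \eqref{eq_obed} is continuous on $\Y$, so the inequality passes to the limit. \eop

\begin{lem}\label{lem_zero}
A law on $\Y$ is $0$-obedient if and only if it is the law of $Y_\theta^a(s)=\alpha_\theta\int_0^s\mu_\theta^a$ for some martingale equilibrium.
\end{lem}

\noindent{\bf Proof.} In a martingale equilibrium, $\mu_\theta^a(r)\,\E[h_\theta^{a,\tilde a}(W)\mid\F_r]\ge0$ almost everywhere. Multiplying by $\varphi(Y)$ and integrating over $(s,s']$ gives \eqref{eq_obed} with $\eta=0$.

Conversely, take a $0$-obedient law. Let $(\F_s)$ be the usual augmentation of the filtration of $Y$, and let $W=w(Y)$. Define
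\[
\mu_\theta(s):=\alpha_\theta^{-1}\lim_{n\to\infty}n\big(Y_\theta(s)-Y_\theta(s-1/n)\big)
\]
where the limit exists, and let $\mu_\theta(s)$ be a fixed probability vector elsewhere. This process is predictable, and $Y_\theta(s)=\alpha_\theta\int_0^s\mu_\theta$.

Consider the finite signed measure $\mu_\theta^a(s)h_\theta^{a,\tilde a}(W)\,ds\,dP$. Approximating indicators by continuous functions in \eqref{eq_obed} shows that it is nonnegative on $(s,s']\times\Gamma$ whenever $\Gamma\in\sigma(Y(r):r\le s)$. Applying this on $(r,s']$ and letting $r\downarrow s$ extends it to $\Gamma\in\F_s$. By the monotone class theorem, the measure is nonnegative on all predictable sets.

Let $V(s)$ be the c\`adl\`ag version of $\E[h_\theta^{a,\tilde a}(W)\mid\F_s]$. Evaluating the measure on the predictable set $\{V(s-)<0\}$ gives
\[
\E\int_0^1\ind_{\{V(s-)<0\}}\,\mu_\theta^a(s)V(s)\,ds\ge0 .
\]
Since $V(s-)=V(s)$ almost everywhere, $\mu_\theta^a(s)$ vanishes almost everywhere on $\{V(s)<0\}$. This is \eqref{eq_me}. \eop

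\medskip
\noindent{\bf Proof of Theorem~\ref{thm_limit}.} The set of $0$-obedient laws is compact, and it is nonempty by Lemma~\ref{lem_obed} applied to $G$. By Lemma~\ref{lem_zero}, its image under $w$ is $\MM$. So $\MM$ is nonempty and compact.

If $\eta_n\to0$, every limit point of a sequence of $\eta_n$-obedient laws is $0$-obedient. By compactness, for every $\delta>0$ there is therefore an $\eta>0$ such that
\begin{equation}\label{eq_usc}
d(\law w(Y),\MM)<\delta\quad\text{for every $\eta$-obedient law.}
\end{equation}
Suppose that an $\eta$-elaboration had, for infinitely many $T$, an equilibrium with $d(\law W(T),\MM)\ge\delta$. By Lemma~\ref{lem_obed}, a limit point of the laws of $Y^T$ would contradict \eqref{eq_usc}. \eop

\section{Proof of the realization theorem}\label{app_realize}

\subsection{A finite plan driven by dice}

\begin{lem}\label{lem_plan}
Let $\nu\in\MM$ and $\delta>0$. There are integers $N\ge1$ and $m\ge2$ with the following property. For $\xi=(\xi_1,\dots,\xi_N)$ uniform on $\Xi:=\{0,\dots,m-1\}^N$, there are profiles $e_j=e_j(\xi_1,\dots,\xi_j)$, $0\le j\le N$, and numbers $U_\theta(a,\xi)$, such that, with $\bar w(\xi):=\frac1{N+1}\sum_{j=0}^Nb(e_j)$:
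\begin{itemize}
\item[(a)] $e_{j,\theta}$ maximizes $a\mapsto\E[U_\theta(a,\xi)\mid\xi_1,\dots,\xi_j]$ on $\A_\theta$, for all $j$ and $\theta$;
\item[(b)] $|U_\theta(a,\xi)-u_\theta(a,\bar w(\xi))|\le\delta$ for all $\theta$, $a$ and $\xi$;
\item[(c)] $d(\law\bar w(\xi),\nu)\le\delta$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.} Take a martingale equilibrium with outcome law $\nu$. For $e\in\EE$, put
\[
\Lambda_e(s):=\int_0^s\prod_\theta\mu_\theta^{e_\theta}(r)\,dr .
\]
Then $\sum_e\Lambda_e(1)=1$ and $W=\sum_e\Lambda_e(1)b(e)$.

\emph{Step 1: sampling at stopping times.} For each integer $i\ge0$ with $i/N<\Lambda_e(1)$, say that $e$ \emph{rings} at the stopping time $\inf\{s:\Lambda_e(s)>i/N\}$. The profile $e$ rings $\lceil N\Lambda_e(1)\rceil$ times, so there are at least $N$ rings in all. Order them by time, breaking ties by a fixed order on $\EE$. Let $(\rho_j,\tilde e_j)$, $1\le j\le N$, be the times and profiles of the first $N$ rings. Each $\rho_j$ is a stopping time, and $\tilde e_1,\dots,\tilde e_j$ are $\F_{\rho_j}$-measurable.

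The frequency of $e$ among the $\tilde e_j$ exceeds $\Lambda_e(1)$ by at most $1/N$. Since both families sum to one,
\begin{equation}\label{eq_ring}
\Big\|\frac1N\sum_{j=1}^Nb(\tilde e_j)-W\Big\|\le\frac{2|\EE|}N\quad\text{almost surely.}
\end{equation}
If $e$ rings at $\rho$, then $\Lambda_e$ increases on every right neighborhood of $\rho$. By \eqref{eq_me}, there are times $s\downarrow\rho$ at which every $e_\theta$ maximizes $\E[u_\theta(\cdot,W)\mid\F_s]$. Right-continuity of these martingales and optional sampling give
\begin{equation}\label{eq_opt}
\tilde e_{j,\theta}\in\Argmax_{a\in\A_\theta}\E[u_\theta(a,W)\mid\F_{\rho_j}].
\end{equation}

\emph{Step 2: passing to a finite tree.} Let $\tilde e_0$ be a deterministic profile that maximizes $\E[u_\theta(\cdot,W)]$ for each $\theta$. Let $p$ be the law of $\tilde{\mathbf e}=(\tilde e_0,\dots,\tilde e_N)$. On its support, put $\tilde U_\theta(a,\mathbf e):=\E[u_\theta(a,W)\mid\tilde{\mathbf e}=\mathbf e]$. By \eqref{eq_opt} and the tower property,
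\begin{equation}\label{eq_tree}
\sum_{\mathbf e\text{ extending }(e_0,\dots,e_j)}p(\mathbf e)\big[\tilde U_\theta(e_{j,\theta},\mathbf e)-\tilde U_\theta(a,\mathbf e)\big]\ge0
\end{equation}
for every prefix, every $\theta$ and every $a$. By \eqref{eq_ring}, the point $\frac1{N+1}\sum_{j=0}^Nb(\tilde e_j)$ is almost surely within $(2|\EE|+2)/N$ of $W$. For large $N$, uniform continuity gives the analogues of (b) and (c) with $\delta/2$ in place of $\delta$.

\emph{Step 3: fair dice.} Replace $p$ by a rational probability vector $p'$ with the same support, and replace $\tilde U$ by $U:=\tilde Up/p'$. The sums in \eqref{eq_tree} do not change. If $p'$ is close enough to $p$, then (b) and (c) hold.

Let $m\ge2$ be a common denominator of the one-step conditional probabilities of $p'$. Generate $e_j$ from $\xi_j$ and $e_0,\dots,e_{j-1}$ according to these probabilities. Given $\xi_1,\dots,\xi_j$, the sequence $\mathbf e$ has the law $p'$ conditioned on its prefix. So \eqref{eq_tree} gives (a). \eop

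\medskip
Now fix $\nu\in\MM$ and $\eta>0$, and apply Lemma~\ref{lem_plan} with $\delta=\eta/4$.

\subsection{The new types}

Choose a transcendental $\kappa>0$ with $(N+2)\kappa\le\min\{\eta,\alpha_{\theta_1}/2\}$, and put $c_j:=\kappa j/(N+1)$. The copies of action $1$ are
\[
o,\qquad v,\qquad x_{j,i}\ \ (1\le j\le N,\ 0\le i<m),\qquad r_y\ \ (y\in\Xi).
\]
We refer to $o$ as passing. Write $\hat\omega[c]$ for the coordinate of a copy $c$, and put
\[
g_j(\hat\omega):=c_j-\sum_i\hat\omega[x_{j,i}].
\]

\noindent$\bullet$ \emph{Throwers.} Type $(j,i)$ has proportion $\kappa/m$ and menu $\{x_{j,i},o\}$, with utilities $g_j(\hat\omega)$ and $0$. We call $j$ its group and $i$ its index.

\noindent$\bullet$ \emph{Volunteers.} This type has proportion $\kappa$ and menu $\{v,o\}$, with utilities $\hat\omega[v]$ and $3\hat\omega[v]$.

\noindent$\bullet$ \emph{Recorders.} This type has proportion $\kappa$ and menu $\{o\}\cup\{r_y:y\in\Xi\}$. Passing pays $0$, and $r_y$ pays $R(\hat\omega)\,(\chi_y(\hat\omega)-2/3)$, where
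\[
R(\hat\omega):=\hat\omega[v]\prod_j\big(\hat\omega[v]-g_j(\hat\omega)\big)^+,\qquad
\chi_y(\hat\omega):=\prod_j\chi\Big(\frac{\sum_ii\,\hat\omega[x_{j,i}]}{\hat\omega[v]}-y_j\Big).
\]
Here $\chi:\mathbb R\to[0,1]$ is continuous, equals $1$ at multiples of $m$, and equals $0$ at the other integers. When $\hat\omega[v]=0$, the utility is defined to be $0$. It is continuous, since $R$ vanishes there and $\chi_y$ is bounded.

We multiply all these utilities by one small positive constant, so that Definition~\ref{def_elab}(c) holds for the new types. This does not affect their choices, and we omit the constant below. The volunteers serve to supply the unit $1/T$, which lets a utility that does not depend on $T$ read integer counts.

Put $n_j:=\lfloor c_jT\rfloor$, and take $T$ large enough that $n_j\ge1$. Die $j$ is \emph{cast} when the $n_j$-th action of the form $x_{j,i}$ is played. Its value $\xi_j$ is the sum, modulo $m$, of the indices of these $n_j$ actions. If it is not cast by turn $T$, define $\xi_j$ by continuing the arrivals fictitiously until $n_j$ indices have been collected.

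Let $J$ be the event that some die is not cast by turn $T-1$. Call a history \emph{regular} if it contains at most one $v$ and, for each $j$, at most $n_j$ actions of the form $x_{j,i}$.

\begin{lem}\label{lem_device}
Whatever the utilities of the old types, every equilibrium has the following properties.
\begin{itemize}
\item[(a)] A thrower $(j,i)$ plays $x_{j,i}$ exactly when die $j$ is not yet cast.
\item[(b)] Let $l\ge1$ be the least integer with $1-(1-\kappa)^l>1/3$. A volunteer plays $v$ exactly when nobody has done so and fewer than $l$ players follow it.
\item[(c)] After a regular history, the uncast dice are independent and uniform. They are jointly independent of the casting times and of whether $v$ is ever played.
\item[(d)] Consider a play in which the new types follow the equilibrium, the old types act arbitrarily, and $J$ does not occur. Every recorder before turn $T$ passes if some die is uncast at its turn, and plays $r_\xi$ otherwise.
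\end{itemize}
\end{lem}

\noindent{\bf Proof.} (a) We use backward induction, noting that $n_j<c_jT<n_j+1$. If the die is already cast, playing $x_{j,i}$ makes $g_j$ negative at the end. If it is not, the final count is at most $n_j$ by the induction hypothesis, so $g_j$ is positive at the end.

(b) We again use backward induction. If $v$ has been played $n\ge1$ times, no successor plays it. Passing is then strictly better, since $3n>n+1$. If $v$ has not been played and $n$ players follow, then $v$ pays $1/T$, while passing pays
\[
3\big(1-(1-\kappa)^{\min\{n,l\}}\big)/T .
\]
There is no tie, because $\kappa$ is transcendental. So $v$ is chosen exactly when $n<l$.

(c) Condition on the future arrivals, hiding only the indices of the throwers. By (a) and (b), this determines the casting times and whether $v$ is played. The hidden indices are independent and uniform, and each uncast die still needs at least one of them.

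(d) By (a) and (b), all histories along such a play are regular, as are their equilibrium continuations. At a regular terminal history, $R$ equals the positive constant
\[
R_T:=T^{-N-1}\prod_j(n_j+1-c_jT)
\]
if $v$ has been played and all the dice are cast. Otherwise $R=0$. In the first case, $\chi_y=\ind_{\{y=\xi\}}$.

A recorder's own choice affects neither the throwers nor the volunteers. By (c), its expected payoff from $r_y$ after a history $z$ is therefore
\[
R_T\,P_{zo}(R>0)\,\big(P_{zo}(\xi=y)-2/3\big).
\]
Here $P_{zo}(R>0)>0$, because the actual arrivals up to turn $T-1$, followed by a volunteer, give $R>0$. If some die is uncast, then $P_{zo}(\xi=y)\le1/2$ for every $y$, and passing is strictly best. Otherwise $r_\xi$ is strictly best. \eop

\subsection{The old types}

Choose $\beta\in(0,\eta/8]$ such that each $u_\theta(a,\cdot)$ changes by at most $\eta/4$ over distances of at most $2\beta$. Put $\lambda:=\kappa/(4(N+1))$, and let $\psi(x):=\min\{1,\max\{0,x\}\}$. For $y\in\Xi$, define
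\[
\phi_y(\hat\omega):=\psi\Big(2-\frac{\|\pi\hat\omega-\bar w(y)\|}{\beta}\Big)\,
\psi\Big(\frac{\hat\omega[r_y]-\sum_{y'\ne y}\hat\omega[r_{y'}]}{\lambda}-1\Big),\qquad \Phi:=\sum_y\phi_y .
\]
At most one $\phi_y$ is positive at any point, so $0\le\Phi\le1$. For a constant $K$ to be chosen, give the old types the utilities
\begin{equation}\label{eq_uhat}
\hat u_\theta(a,\hat\omega):=\sum_y\phi_y(\hat\omega)U_\theta(a,y)+(1-\Phi(\hat\omega))\big(u_\theta(a,\pi\hat\omega)-K\big).
\end{equation}
Where $\phi_y>0$, Lemma~\ref{lem_plan}(b) and the choice of $\beta$ give $|U_\theta(a,y)-u_\theta(a,\pi\hat\omega)|\le\eta/2$. Thus $\hat u_\theta(a,\hat\omega)$ is within $\eta/2$ of $u_\theta(a,\pi\hat\omega)-K(1-\Phi(\hat\omega))$. The last term does not depend on $a$, so we have an $\eta$-elaboration for every $K$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm_realize}.} Let $C$ be twice a common bound for $|u|$ and $|U|$, and suppose $K>C$. Fix a large $T>1/\lambda$ and any equilibrium. Define the loss and its conditional expectation by
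\[
\ell:=1-\Phi(\hat W(T))+\ind_J,\qquad q(z):=\E_z[\ell].
\]
Call a history \emph{admissible} if it can arise when the new types follow the equilibrium and the old types act arbitrarily.

\emph{Step 1: a one-step inequality.} On every admissible play,
\begin{equation}\label{eq_err}
\big|\hat u_\theta(a,\hat W(T))+K\big(1-\Phi(\hat W(T))\big)-U_\theta(a,\xi)\big|\le C\ell .
\end{equation}
On $J$ this holds because the left side is at most $C$. Off $J$, Lemma~\ref{lem_device}(d) shows that only the last player can play some $r_y$ with $y\ne\xi$. Since $1/T<\lambda$, we get $\Phi=\phi_\xi$ at $\hat W(T)$. The left side then equals $(1-\Phi)\,|u_\theta(a,W(T))-U_\theta(a,\xi)|$, which is at most $C\ell$.

Let an old type $\theta$ arrive after an admissible history $z$. By Lemma~\ref{lem_device}(a), the joint law of $(\xi,\ind_J)$ under $P_{za}$ is the same for all $a\in\A_\theta$. Write $p_z$ for the common value of $P_{za}(J)$. Let $\bar U_\theta(a,z)$ be the average of $U_\theta(a,\xi)$ over the dice that are uncast in $z$. Taking expectations in \eqref{eq_err} and using Lemma~\ref{lem_device}(c), we get
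\begin{equation}\label{eq_pay}
\big|\E_{za}[\hat u_\theta(a,\hat W(T))]-\bar U_\theta(a,z)-Kp_z+Kq(za)\big|\le Cq(za).
\end{equation}

Let the \emph{reference action} $a^*=a^*(z,\theta)$ be a maximizer of $\bar U_\theta(\cdot,z)$. If the cast dice are exactly $1,\dots,j$, where $0\le j\le N$, we take $a^*=e_{j,\theta}$. This is allowed by Lemma~\ref{lem_plan}(a). If the equilibrium uses $a$, then \eqref{eq_pay} gives
\[
\bar U_\theta(a,z)-(K-C)\,q(za)\ge\bar U_\theta(a^*,z)-(K+C)\,q(za^*).
\]
Therefore
\begin{equation}\label{eq_gamma}
q(za)\le\gamma\,q(za^*),\qquad\gamma:=\frac{K+C}{K-C}.
\end{equation}

\emph{Step 2: iteration.} Let $\E^*$ refer to the play in which the old types use their reference actions and the new types use their equilibrium strategies. Its histories are admissible. Averaging \eqref{eq_gamma} over the arriving type, and using $\gamma\ge1$ for the new types, gives
\[
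q(H(t))\le\gamma\,\E^*[q(H(t+1))\mid H(t)]
\]
along that play. Since $q=\ell$ at terminal histories,
\begin{equation}\label{eq_transfer}
\E[\ell]\le\gamma^T\,\E^*[\ell].
\end{equation}

\emph{Step 3: the reference play almost never fails.} For $\zeta>0$, consider the event that, for every $t\le T$ and every type of $\hat G$, the number of arrivals of that type by turn $t$ is within $\zeta T$ of its mean. By Hoeffding's inequality, its complement has probability at most $2|\hat\Theta|Te^{-2\zeta^2T}$, where $\hat\Theta$ is the type set of $\hat G$.

On this event, die $j$ is cast at turn $jT/(N+1)+O(\zeta T+1)$. Here and below, the implied constants depend on neither $K$, $T$, $\zeta$ nor the equilibrium. For small $\zeta$ and large $T$, the dice are thus cast in order, and $J$ does not occur. The casts divide the game into $N+1$ stages of nearly equal length.

In stage $j$ of the reference play, the old types play $e_j$ and the new types play copies of action $1$. Before turn $T$, the recorders play $r_\xi$ in the last stage and pass in the others. Consequently
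\[
\|W(T)-\bar w(\xi)\|=O(\zeta+1/T),\qquad
\hat W(T)[r_\xi]-\sum_{y\ne\xi}\hat W(T)[r_y]=4\lambda+O(\zeta+1/T).
\]
Fix $\zeta$ so small that, for large $T$, the first quantity is at most $\beta$ and the second is at least $2\lambda$. Then $\ell=0$ on this event. As $\ell\le2$ always, $\E^*[\ell]\le4|\hat\Theta|Te^{-2\zeta^2T}$.

\emph{Step 4: conclusion.} The choice of $\zeta$ did not involve $K$. Choose $K$ so large that $\gamma\le e^{\zeta^2}$. By \eqref{eq_transfer}, for large $T$ every equilibrium satisfies
\[
\E[\ell]\le4|\hat\Theta|Te^{-\zeta^2T}.
\]
If $\|W(T)-\bar w(\xi)\|>2\beta$, then either $J$ occurs or $\Phi=\phi_\xi=0$. In both cases $\ell\ge1$. For large $T$, this gives $d(\law W(T),\law\bar w(\xi))\le\eta/4$. By Lemma~\ref{lem_device}(c), $\xi$ is uniform on $\Xi$, so Lemma~\ref{lem_plan}(c) completes the proof. \eop

\section{Proofs for two and three actions}\label{app_small}

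\noindent{\bf Proof of Theorem~\ref{thm_two}.} Identify $\omega$ with $\omega^1\in[0,1]$. Then $\B$ has a closed graph, and its values are compact intervals. The closed sets
\[
\{\omega:\max\B(\omega)\ge\omega\}\quad\text{and}\quad\{\omega:\min\B(\omega)\le\omega\}
\]
cover $[0,1]$ and meet only at $\omega^*$. They contain $0$ and $1$ respectively. By connectedness of $[0,\omega^*)$ and $(\omega^*,1]$,
\begin{equation}\label{eq_sign}
(x-\omega)(\omega-\omega^*)<0\quad\text{whenever }\omega\ne\omega^*\text{ and }x\in\B(\omega).
\end{equation}

In a martingale equilibrium, put $M(s)=\E[W\mid\F_s]$ and $x(s)=\sum_\theta\alpha_\theta\mu_\theta^1(s)$. As the utilities are affine, $x(s)\in\B(M(s))$ almost everywhere. Since $W=\int_0^1x(s)\,ds$,
\begin{align*}
\E(W-\omega^*)^2&=\E\int_0^1(x(s)-\omega^*)(M(s)-\omega^*)\,ds\\
&=\E\int_0^1(M(s)-\omega^*)^2ds+\E\int_0^1(x(s)-M(s))(M(s)-\omega^*)\,ds .
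\end{align*}
By Jensen's inequality, the first term on the second line is at most $\E(W-\omega^*)^2$. So the second term is nonnegative, and \eqref{eq_sign} forces $M(s)=\omega^*$ almost everywhere. The first line then gives $W=\omega^*$ almost surely. Now apply Theorem~\ref{thm_limit}. \eop

\medskip
\noindent{\bf Proof of Theorem~\ref{thm_three}.} In every $G\in\mathcal N$, the following preferences are strict.
\begin{center}
\begin{tabular}{lll}
\hline
type & goes out if & stays home if\\ \hline
$\herd$ & $\omega^1\ge0.411$ & $\omega^1\le0.409$\\
$\spill$ & $\omega^1\ge0.406$ & $\omega^1\le0.404$\\
$\reg$ & $\omega^2\le0.33$ & $\omega^2\ge0.34$\\ \hline
\end{tabular}
\end{center}
The utilities are uniformly within $10^{-4}$ of the affine utilities of $G_0$, in which staying home pays $0$. The table therefore also applies to a random aggregate, with $\omega$ read as its expectation when the player goes out.

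\smallskip
\noindent{\bf Part (i).} Suppose that an MFE has $\omega^1\ge0.406$. Then the spillover customers go out, so $\omega^2\ge0.3498$ and the regulars stay home. This gives $\omega^1\le\alpha_{\theta_1}+\alpha_\herd\le0.4002$, a contradiction.

Hence $\omega^1<0.406$, the herd stays home, and $\omega^1\le0.4002$. The spillover customers then stay home, and the regulars go out. So the only candidate has $\omega^{*1}=\alpha_{\theta_1}+\alpha_\reg$ and $\omega^{*2}=\alpha_{\theta_2}$. By the table, it is a strict MFE.

\smallskip
\noindent{\bf Part (ii).} Work on the almost sure event that the type frequencies converge to $\alpha$. If $W^1(t)>0.406$ for all large $t$, then $\liminf W^2(t)\ge0.3498$. The regulars then eventually stay home, and $\limsup W^1(t)\le0.4002$, a contradiction. So $W^1(t)\le0.406$ infinitely often.

Suppose that also $W^1(t)>0.409$ infinitely often. Then there are arbitrarily late turns $s<t$ with $W^1(s)\le0.406$, $W^1(t)>0.409$, and $W^1(r)\le0.409$ for $s\le r<t$. No herding customer goes out in turns $s+1,\dots,t$. Hence
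\[
0.409\,t<tW^1(t)\le0.406\,s+0.4002\,(t-s)+o(t),
\]
which is impossible for large $t$.

Thus the herd eventually stays home, and $\limsup W^1(t)\le0.4002$. The spillover customers then eventually stay home, and the regulars eventually go out. So $W(t)\to\omega^*$.

\smallskip
\noindent{\bf Part (iii).} Let $N_a(t):=tW^a(t)$ and $S(t):=N_1(t)+(T-t)/2$. Call a history of length $t$ \emph{safe} if $N_2(t)+T-t\le0.33\,T$. Call it \emph{hot} if it is safe and $S(t)\ge0.415\,T$. Every continuation of a safe history is safe and has $W^2(T)\le0.33$. So the regulars go out after every safe history.

\emph{Step 1: after a hot history, a herding customer goes out.} We use backward induction. Let $z$ be a hot history of length $t$, and consider the continuation from $z1$. Here $S(t+1)\ge0.415\,T+1/2$.

While the history stays hot, the induction hypothesis shows that $S$ is a random walk with steps $\pm1/2$. Its upward probability is
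\[
p=\alpha_{\theta_1}+\alpha_\reg+\alpha_\herd\ge0.5997 .
\]
To leave the hot set, it must fall at least two steps below its starting point. By the gambler's ruin formula, this has probability at most $((1-p)/p)^2<0.45$.

Hence at every later turn, action $1$ has probability at least
\[
0.3998+0.55\times0.1999>1/2 .
\]
It follows that $\E_{z1}[N_1(T)]\ge S(t+1)\ge0.415\,T$. By the table, going out is strictly best.

\emph{Step 2: the herd goes out only together with the spillover customers.} Let $f_\herd$, $f_\spill$ and $f_\reg$ be $1/T$ times the numbers of herding customers who go out, spillover customers who go out, and regulars who stay home. By Lemmas~\ref{lem_obed} and~\ref{lem_zero}, every limit point of $\law Y^T$ comes from a martingale equilibrium. There, $\mu_\herd^1(s)>0$ implies $\E[W^1\mid\F_s]>0.409$, and hence $\mu_\spill^2(s)=1$. Since $\alpha_\herd/\alpha_\spill<0.67$,
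\begin{equation}\label{eq_follow}
f_\herd\le0.67\,f_\spill+o_P(1),
\end{equation}
where $o_P(1)$ denotes a term that tends to zero in probability.

\emph{Step 3: the MFE is avoided.} By the law of large numbers,
\[
W^1(T)-\omega^{*1}=f_\herd-f_\reg+o_P(1),\qquad W^2(T)-\omega^{*2}=f_\spill+o_P(1).
\]
Let $\Gamma_T:=\{\|W(T)-\omega^*\|<0.01\}$. On $\Gamma_T$, each coordinate of $W(T)-\omega^*$ is smaller than $0.005$ in absolute value. By \eqref{eq_follow}, outside an event of vanishing probability, $\Gamma_T$ therefore implies
\begin{equation}\label{eq_small}
f_\spill\le0.0051,\qquad f_\herd\le0.0034,\qquad f_\reg\le0.0084 .
\end{equation}

Put $t_0=\lceil3T/4\rceil$. Let $\Gamma_T'$ be the event that $H(t_0)$ is safe and $S(t_0)\ge0.416\,T$. Under \eqref{eq_small},
\begin{align*}
(N_2(t_0)+T-t_0)/T&\le0.0501\times0.75+0.0051+0.25+o_P(1),\\
S(t_0)/T&\ge0.3998\times0.75-0.0084+0.125-o_P(1).
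\end{align*}
The constants on the right are below $0.3$ and above $0.4164$ respectively. Thus $P(\Gamma_T\setminus\Gamma_T')\to0$.

The event $\Gamma_T'$ is determined by $H(t_0)$. From any history in it, Step~1 and the gambler's ruin formula bound the probability of ever leaving the hot set by $0.67^{0.002T}$. If the history stays hot, every herding customer in the last quarter goes out. Hence $P(\Gamma_T'\cap\{f_\herd<0.04\})\to0$. Together with \eqref{eq_small}, this gives $P(\Gamma_T)\to0$.

\smallskip
\noindent{\bf Part (iv).} By Theorem~\ref{thm_limit}, a limiting point mass must be located at an MFE. Parts (i) and (iii) exclude this. \eop

\section{Proof of the polytope approximation}\label{app_lp}

\noindent{\bf Proof of Theorem~\ref{thm_lp}.} Let $\nu\in\MM$, and let $p$ be the law of $(\tilde e_1,\dots,\tilde e_N)$ from Step~1 of the proof of Lemma~\ref{lem_plan}. By \eqref{eq_ring} and \eqref{eq_opt}, $p$ satisfies \eqref{eq_lp}. By \eqref{eq_ring}, the law of $\bar b(\mathbf e)$ under $p$ is within $2|\EE|/N$ of $\nu$.

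Conversely, let $p$ satisfy \eqref{eq_lp}. Define $Y\in\Y$ by $\dot Y_\theta^a(r)=\alpha_\theta\ind_{\{e_{j,\theta}=a\}}$ for $r\in((j-1)/N,j/N)$. Then $w(Y)=\bar b(\mathbf e)$. For $r$ in this interval, the path up to time $r$ is a function of $(e_1,\dots,e_j)$. Integrating \eqref{eq_lp} over $r\in(s,s']$ therefore shows that the law of $Y$ is $\varepsilon_N$-obedient. Since $\varepsilon_N\to0$, \eqref{eq_usc} gives $\sup_{\nu'\in\MM_N}d(\nu',\MM)\to0$. \eop

\end{document}
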